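# The Solution Path of the Slab Support Vector Machine Traces the Alpha Shape Filtration

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a Gaussian kernel of bandwidth $\sigma$, the slab support vector machine (slab SVM) turns a point sample into one shape for every slab width $\delta$. Eigensatz, Giesen and Manjunath proposed to explore these shapes as one explores alpha shapes. We turn this analogy into a theorem: the width $\delta$ corresponds to the radius
$$\alpha(\delta)=\frac{2\sigma}{\pi}\sqrt{\ln(1+1/\delta)}.$$
For any $n$ points in any dimension, the shape stays within distance $\alpha+O(\sigma\sqrt{\ln n})$ of the points. For dense samples of solids and noisy surfaces we prove a matching inner bound, so the constant $2/\pi$ is exact. We also determine the limit of the whole path as $\sigma\to0$. It follows that the homology of a noisy surface can be read off two points of the path, and that every homology class disappears at a sharp threshold in $\delta$.

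## 1 Introduction

A reconstruction method with a free parameter produces a family of shapes, and features that persist in this family are likely to be real. The model case is the family of offsets of a sample, whose topology is represented by its alpha shapes [Ede95]. Eigensatz, Giesen and Manjunath [EGM08] suggested treating the slab SVM [SGS04] in the same way. They proved that its solution is piecewise linear in the slab width $\delta$, and left open how to find good solutions on this path.

The obstacle is that $\delta$ is measured in feature space. It is not evident that the shapes along the path grow, that they stay near the data, or that their persistent features belong to the sampled object. Here we determine what these shapes are. We prove three results.

1. For every sample and every $\delta$, the shape lies in the offset of the sample of radius $\alpha(\delta)+9\sigma\sqrt{\ln 16n}$ (Theorem 3).
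2. If the sample is dense in a union $K$ of balls of radius $R$, then the shape is the $\alpha(\delta)$-offset of $K$, up to an error $O(\sigma\sqrt{\ln n}+\alpha^3/R^2)$ in the radius (Theorem 6). A surface sampled with noise of amplitude $R$ gives such a set $K$.
3. As $\sigma\to0$, the path converges at all scales to the sublevel filtration of a function $r_K$ that we identify (Theorem 11). This function is at least the distance to $K$. It is at most $1.13$ times that distance up to distance $10R$, and at most $\sqrt2$ times that distance up to $100R$.

The first two results hold for finite samples, with constants that do not depend on the dimension.

Work on solution paths has concentrated on their computation and combinatorial size, see for example [GJM12]. We know of no earlier geometric guarantee for the slab SVM at a finite width. There are guarantees for moving least squares [Kol05], for the one-class SVM [VV06] and for kernel density estimates [PWZ15]. These methods are local or have nonnegative coefficients, whereas a narrow slab can have huge coefficients of both signs. De Vito, Rosasco and Toigo [DRT14] estimate supports under a separation hypothesis that the Gaussian kernel does not satisfy in general.

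Our methods are closer to complex analysis. Batenkov, Demanet and Mhaskar [BDM19] use potential theory to find how far an entire function can be extrapolated from noisy windowed data. Plurisubharmonic envelopes govern Bergman kernels [Ber09] and, by work of Finski [Fin25], the exponentially small eigenvalues of Toeplitz operators. Our function $r_K$ is an object of the same kind. Finski's theorems concern linear operators and sets of positive volume in a projective manifold. We treat a constrained program on a finite subset of $\mathbb R^d\subset\mathbb C^d$, and we compare the limit with the Euclidean distance.

## 2 The slab SVM and its shapes

Let $Y=\{y_1,\dots,y_n\}\subset\mathbb R^d$, let $k(x,y)=\exp(-|x-y|^2/2\sigma^2)$, and let $\phi(y)=k(\cdot,y)$ be the feature map. For $\delta\in[0,\infty]$ the slab SVM is
$$\min_{w,\rho}\ \tfrac12\|w\|^2-\rho\qquad\text{s.t.}\quad \rho\le\langle w,\phi(y_i)\rangle\le\rho+\delta\ \text{ for all } i .$$
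By duality [EGM08], $w=\sum_i c_i\phi(y_i)$, where $c$ minimizes $\frac12\|\sum_i c_i\phi(y_i)\|^2+\delta\sum_i c_i^-$ subject to $\sum_i c_i=1$. Here $c_i^-=\max(-c_i,0)$. For $\delta=\infty$ the last term is replaced by the constraint $c\ge0$. Points with $c_i>0$ lie on the lower hyperplane, and points with $c_i<0$ lie on the upper one.

We define the normalized solution and its *shape* by
$$F_\delta(x)=\langle w,\phi(x)\rangle/\rho,\qquad S_\delta=\{x\in\mathbb R^d: F_\delta(x)\ge\tfrac12\}.$$
Thus $S_\delta$ is cut out by the hyperplane halfway between the origin and the slab. It contains the set $\{F_\delta=1\}$ that is displayed as the reconstruction in [EGM08]. Any other fixed level in $(0,1)$ would only change constants in the error terms. Throughout,
$$L=\ln(1+1/\delta),\qquad \alpha=\frac{2\sigma}{\pi}\sqrt L,\qquad \Delta=\sigma\sqrt{\ln 16n}.$$

We write $d_A$ for the distance to a set $A$ and $A^r=\{d_A\le r\}$ for its offsets, which are empty for $r<0$. A nonempty compact set $K$ is *$R$-fat* if it is a union of closed balls of radius $R>0$. We call $Y$ an *$\varepsilon$-sample* of $K$ if $Y\subset K\subset Y^\varepsilon$. Homology is singular homology with coefficients in a field.

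The complexified feature space consists of the entire functions $h$ on $\mathbb C^d$ for which
$$\|h\|^2=(\pi\sigma^2)^{-d}\int_{\mathbb C^d}|h(z)|^2e^{-2|\operatorname{Im}z|^2/\sigma^2}\tag{1}$$
is finite [Bar61, SHS06]. They satisfy $h(x)=\langle h,\phi(x)\rangle$ for real $x$, and $|h(z)|\le\|h\|e^{|\operatorname{Im}z|^2/\sigma^2}$.

The case $s=0$ of the first lemma is due to Vybíral [Vyb20]. The proof adapts his idea.

**Lemma 1** *For $c\in\mathbb R^n$, $x\in\mathbb R^d$ and complex $s$ with $|1-2s|\le1$,*
$$\Big|\sum_i c_ie^{-s|y_i-x|^2/\sigma^2}\Big|\le\sqrt n\,\Big\|\sum_i c_i\phi(y_i)\Big\|.$$

**Proof.** Let $\sigma=1$ and $x=0$. Define $v_i\in\ell^2(\mathbb N_0^d)$ by $v_i(m)=e^{-|y_i|^2/4}y_i^m/\sqrt{2^{|m|}m!}$. Then $\langle v_i,v_j\rangle^2=k(y_i,y_j)$. So the operator $X=\sum_i c_iv_iv_i^T$ has Hilbert–Schmidt norm $\|\sum_i c_i\phi(y_i)\|$. Since its rank is at most $n$, its trace norm is at most $\sqrt n$ times as large. The diagonal operator $A$ with entries $(1-2s)^{|m|}$ has norm at most one, and $\operatorname{tr}AX=\sum_i c_ie^{-s|y_i|^2}$. □

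**Lemma 2** *The solution satisfies $1/n\le\|w\|^2\le\rho$, $\|F_\delta\|\le\sqrt n$ and $\sum_i|c_i|\le e^L$. The function $G=(F_\delta-1)/(2n)$ satisfies*
$$|G(z)|\le e^{|\operatorname{Im}z|^2/\sigma^2}\ \text{ on }\mathbb C^d,\qquad |G|\le e^{-L}\ \text{ on }Y.\tag{2}$$

**Proof.** Lemma 1 with $s=0$ gives $\|w\|^2\ge1/n$. Complementary slackness gives $\|w\|^2=\rho-\delta\sum_i c_i^-\le\rho$. Hence $\|F_\delta\|=\|w\|/\rho\le\sqrt n$. Comparing $c$ with $(1,0,\dots,0)$ in the dual shows $\delta\sum_i c_i^-\le\frac12$, so $\sum_i|c_i|=1+2\sum_i c_i^-\le1+1/\delta$. The first part of (2) follows from the bound on $\|F_\delta\|$. On $Y$ we have $0\le F_\delta-1\le\min(n\delta,\sqrt n)\le2ne^{-L}$. □

## 3 The outer bound

We keep the coefficients fixed and let the bandwidth become complex. Lemma 1 controls the resulting function on a disc, and Lemma 2 controls it on a half-plane. The region between the two is conformally a strip, and this strip produces the constant $2/\pi$.

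**Theorem 3** *For every $Y$, every $\delta\in(0,\infty]$ and every $x$ with $d_Y(x)>\alpha$,*
$$|F_\delta(x)|\le n\exp\Big(-\frac{(d_Y(x)-\alpha)^2}{70\sigma^2}\Big).$$
*In particular $Y\subset S_\delta\subset Y^{\alpha+9\Delta}$.*

**Proof.** Let $\sigma=1$, $D=d_Y(x)$ and $\gamma=1-\alpha^2/D^2\in(0,1]$. Put
$$\Phi(s)=\frac1{n\rho}\sum_i c_ie^{-s|y_i-x|^2}.$$
By Lemmas 1 and 2, $|\Phi(s)|\le1$ for $|1-2s|\le1$, and $|\Phi(s)|\le e^{L-D^2\operatorname{Re}s}$ for $\operatorname{Re}s\ge0$. Write $\zeta=\xi+i\eta$ and $u(\zeta)=\ln|\Phi(1/(1-\zeta))|$. This function is subharmonic for $\zeta\ne1$, and
$$u\le0\ \text{ for }\xi\le0,\qquad u\le L-D^2\operatorname{Re}\frac1{1-\zeta}\le L\ \text{ for }\xi\le1 .$$
Since $F_\delta(x)=n\Phi(1/2)$, we have to bound $u(-1)$.

*Step 1.* The difference $\frac\pi2\tan\frac{\pi\zeta}2-\frac1{1-\zeta}$ is bounded on the strip $0\le\xi\le1$. So the subharmonic function
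$$u(\zeta)-L\xi+\tfrac\pi2D^2\operatorname{Re}\tan\tfrac{\pi\zeta}2$$
is bounded above there. On both boundary lines, apart from the point $\zeta=1$, the tangent is imaginary and the function is nonpositive. By the extended maximum principle [Ran95] it is nonpositive in the strip.

For $0\le\xi\le\frac12$ we have
$$\operatorname{Re}\tan\frac{\pi\zeta}2=\frac{\tan(\pi\xi/2)}{1+\sinh^2(\pi\eta/2)/\cos^2(\pi\xi/2)}\ge\frac{\pi\xi/2}{\cosh\pi\eta}\ge\frac{\pi\xi}2\Big(1-\frac{\pi^2\eta^2}2\Big).$$
With $L=\pi^2\alpha^2/4$ this gives
$$u(\zeta)\le-\frac{\pi^2}8D^2\gamma\,\xi\qquad\text{for }0\le\xi\le\tfrac12,\ |\eta|\le\sqrt\gamma/\pi.\tag{3}$$

*Step 2.* Let $q=4\sqrt\gamma/(5\pi)$. Substitute $\zeta=q\sinh\omega$, where $\omega$ ranges over the half-strip $\operatorname{Re}\omega\le\ln2$, $|\operatorname{Im}\omega|\le\pi/2$. There $\xi\le3q/4<\frac12$. On the horizontal sides, $\xi=0$ and $\operatorname{Re}e^\omega=0$. On the vertical side, $\xi=\frac{3q}8\operatorname{Re}e^\omega\geq 0$ and $|\eta|\le5q/4=\sqrt\gamma/\pi$. By (3) and the extended maximum principle,
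$$u(q\sinh\omega)\le-\frac{3\pi^2}{64}D^2\gamma\,q\operatorname{Re}e^\omega$$
on the whole half-strip. At the real $\omega$ with $q\sinh\omega=-1$ we have $qe^\omega=\sqrt{1+q^2}-1\ge q^2/2.1$. Hence $u(-1)\le-D^2\gamma^2/70$. Finally $D\gamma\ge D-\alpha$. □

Already this shows that the shape loses no persistent feature of the sample.

**Corollary 1** *Let $r=\sigma(3n)^{-1/4}$. For every $Y$ and $\delta>0$, the shape $S_\delta$ contains the alpha shape of $Y$ of radius $r$. Consequently $\dim H_p(S_\delta)$ is at least the rank of $H_p(Y^r)\to H_p(Y^{\alpha+9\Delta})$, for every $p$.*

**Proof.** A point of the alpha shape is a convex combination $x=\sum_i\lambda_iy_i$ of sample points in a ball of radius $r$. Hence $\sum_i\lambda_i|y_i-x|^2\le r^2$. Second derivatives of $F_\delta$ in unit directions are bounded by $\sqrt3\|F_\delta\|/\sigma^2$. Taylor's formula gives
$$1\le\sum_i\lambda_iF_\delta(y_i)\le F_\delta(x)+\frac{\sqrt{3n}\,r^2}{2\sigma^2}=F_\delta(x)+\frac12.$$
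The alpha shape is a deformation retract of $Y^r$ [Ede95], so the map in homology factors through $H_p(S_\delta)$. □

## 4 The inner bound

We now show that the shape fills the offset. The smallness of $G$ spreads first from the sample to the sampled set, and then along lines to distance $\alpha$.

**Lemma 4** *Let $G$ be entire, real on $\mathbb R^d$, and satisfy (2) for some finite $L\ge0$. Let $B\subset\mathbb R^d$ be the closed ball of radius $r$ around $p$, and let $m=\lceil L+8r^2/\sigma^2\rceil$. If $B\subset Y^\varepsilon$ with $\varepsilon\le r/(70m)$, then $|G(p)|\le4e^{-L}$.*

**Proof.** Let $p=0$, and let $P$ be the Taylor polynomial of $G$ of degree $m$. For $x\in B$, apply Cauchy's estimates to $\zeta\mapsto G(\zeta x)$ on the circle $|\zeta|=e$. They give
$$|G(x)-P(x)|\le e^{e^2r^2/\sigma^2}\sum_{j>m}e^{-j}\le e^{-L}.$$
So $|P|\le2e^{-L}$ on $Y\cap B$.

Let $Q(x)=P(x)(1-|x|^2/r^2)^m$, and let $|Q|$ attain its maximum $M$ over $B$ at $x^*$. We may assume $M>0$. On the ball of radius $r/2$ we have $|P|\le(4/3)^mM$. Chebyshev's growth inequality along a diameter gives $|P(x^*)|\le4^m(4/3)^mM$. Therefore $1-|x^*|^2/r^2\ge3/16$, and $B$ contains the ball of radius $r/11$ around $x^*$.

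Take $y\in Y$ with $|y-x^*|\le\varepsilon$. The degree of $Q$ is at most $3m$, so Bernstein's inequality on a line through $x^*$ and $y$ gives
$$|Q(y)-Q(x^*)|\le3mM\arcsin(11\varepsilon/r)\le M/2 .$$
Hence $|G(0)|=|Q(0)|\le M\le2|P(y)|\le4e^{-L}$. □

The next proof follows the classical logarithmic integral argument for functions with a gap [Koo88].

**Lemma 5** *Let $g$ be entire on $\mathbb C$ with $|g(z)|\le e^{(\operatorname{Im}z)^2}$. Suppose $|g|\le e^{-L}$ on $[D,E]$, where $0\le D<E$ and $0<L<\infty$. If*
$$\theta=\frac2\pi\sqrt L-D\sqrt{1+L/E^2}$$
*is positive, then $|g(0)|\le e^{-\theta^2}$.*

**Proof.** Put $\alpha=\frac2\pi\sqrt L$, $\kappa=L/E^2$, $b=1+\kappa$ and $I=\sqrt{\pi/\kappa}$. The function $h(z)=g(z)e^{-\kappa z^2}$ satisfies $|h(x+iy)|\le e^{-\kappa x^2+by^2}$. Consider
$$\hat h(p)=\int_{\mathbb R}h(x)e^{-ipx}dx,\qquad J(p)=\int_{-\infty}^Dh(x)e^{-ipx}dx .$$
For real $p$, shifting the contour gives $|\hat h(p)|\le Ie^{-p^2/4b}$. Splitting $[D,\infty)$ at $E$ gives $|\hat h(p)-J(p)|\le Ie^{-L}$. So $|J|\le2Ie^{-W}$ on $\mathbb R$, where $W(p)=\min(p^2/4b,L)$. Note that $W(p)=L$ for $|p|\ge a$, where $a=2\sqrt{bL}=\pi\alpha\sqrt b$.

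The entire function $e^{ipD}J(p)$ is bounded in the upper half-plane. With the Poisson kernel $P_\lambda$ we therefore have
$$|J(p+i\lambda)|\le2I\exp\big(\lambda D-(P_\lambda*W)(p)\big).$$
Since $W$ is even and nondecreasing in $|p|$, the convolution is smallest at $p=0$. There
$$(P_\lambda*W)(0)=\frac1{\pi b}\int_0^a t\arctan\frac\lambda t\,dt\ \ge\ \frac{\lambda a}{\pi b}-\frac{\lambda^2}{4b},$$
because $\lambda-t\arctan(\lambda/t)$ is positive and has integral $\pi\lambda^2/4$ over $(0,\infty)$.

Replace the segment $[-a,a]$ by the other three sides of the rectangle of height $\lambda_0=2\theta\sqrt b$ above it. On these sides $\lambda D\le\lambda_0D=2\theta(\alpha-\theta)$. On the top side the convolution is at least $2\theta\alpha-\theta^2$. On the vertical sides it is at least $L/2\ge\alpha^2\ge2\theta\alpha-\theta^2$. Thus $|J|\le2Ie^{-\theta^2}$ on all three sides.

Now split $2\pi g(0)=\int_{\mathbb R}\hat h$ into the integrals of $\hat h$ over $|p|>a$, of $\hat h-J$ over $[-a,a]$, and of $J$ over $[-a,a]$. Since $L\ge\theta^2$,
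$$2\pi|g(0)|\le I\big(2\sqrt{\pi b}+6a+4\lambda_0\big)e^{-\theta^2}\le C(\kappa)(1+\sqrt L)e^{-\theta^2}.$$
To remove the prefactor, apply this bound to $g(z/\sqrt N)^N$. This multiplies $L$ and $\theta^2$ by $N$ and leaves $\kappa$ unchanged. Take $N$th roots and let $N\to\infty$. □

**Theorem 6** *Let $K$ be $R$-fat with $R\ge5\sigma$, let $0<\delta<\infty$, and let $Y$ be an $\varepsilon$-sample of $K$ with $\varepsilon\le\sigma/(70(L+9))$. Then*
$$|F_\delta(x)-1|\le8n\exp\Big(-\frac1{\sigma^2}\Big(\alpha-(d_K(x)+\sigma)\sqrt{1+\alpha^2/R^2}\Big)^2\Big)\tag{4}$$
*whenever the expression being squared is positive. Moreover*
$$K^{\alpha^-}\subset S_\delta\subset K^{\alpha^+},\qquad\text{where}\quad \alpha^-=\alpha-2\Delta-\frac{\alpha^3}{2R^2},\quad \alpha^+=\alpha+9\Delta .$$

**Proof.** Choose a ball of radius $R$ in $K$ that contains a point of $K$ nearest to $x$. Let $B$ be the concentric ball of radius $R-\sigma$. Lemma 4 with $r=\sigma$ gives $|G|\le4e^{-L}$ on $B$. If $x\in B$, then (4) follows from $L\ge\alpha^2/\sigma^2$.

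Otherwise let $\nu$ be the unit vector from $x$ towards the center of $B$. The ray $x+s\nu$ meets $B$ for $s\in[D,E]$, where $D\le d_K(x)+\sigma$ and $E\ge8R/5$. In particular $L\sigma^2/E^2\le\alpha^2/R^2$. Lemma 5, applied to $g(z)=G(x+\sigma z\nu)/4$ and the interval $[D/\sigma,E/\sigma]$, gives (4).

If $d_K(x)\le\alpha^-$, then $d_K(x)+\sigma\le\alpha-\Delta-\alpha^3/(2R^2)$. Hence $(d_K(x)+\sigma)\sqrt{1+\alpha^2/R^2}\le\alpha-\Delta$, and (4) gives $|F_\delta(x)-1|\le\frac12$. The second inclusion follows from Theorem 3. □

For $\Delta\ll\alpha\ll R$ both radii are $(1+o(1))\alpha$. So the constant $2/\pi$ cannot be changed in either theorem.

## 5 The limit of the solution path

To describe the path at scales beyond $R$, fix an $R$-fat set $K\subset\mathbb R^d$. Let $\mathcal P$ be the class of plurisubharmonic functions $u$ on $\mathbb C^d$ with $u(z)\le|\operatorname{Im}z|^2$. For $x\in\mathbb R^d$ define
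$$T_K(x)=\sup\{t\ge0:\ \text{some }u\in\mathcal P\text{ has }u(x)=0\text{ and }u\le-t\text{ on }K\},\qquad r_K=\frac2\pi\sqrt{T_K}.$$
We write $K_\alpha=\{r_K\le\alpha\}$.

A sequence of bandwidths $\sigma_j\to0$ and $\varepsilon_j$-samples $Y_j$ of $K$ of size $n_j$ is *admissible* if
$$\varepsilon_j=o(\sigma_j^2)\qquad\text{and}\qquad\ln n_j=o(\sigma_j^{-2}).$$
For example, draw $n$ independent points from a density on $K$ that is bounded away from zero, and let $\sigma=n^{-\beta}$ with $0<\beta<1/(2d)$. This is almost surely admissible, since $\varepsilon=O((\ln n/n)^{1/d})$. Given widths $\delta_j$, we write $F_j,G_j,L_j,\alpha_j$ for the corresponding quantities. Note that $\sigma_j^2L_j=\pi^2\alpha_j^2/4$.

**Lemma 7** *Let $u_j\in\mathcal P$, let $x_j\to x$ in $\mathbb R^d$, and let $u_j(x_j)\to0$. If $\limsup_j u_j\le-t$ at every interior point of $K\subset\mathbb R^d$, then $T_K(x)\ge t$.*

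**Proof.** We use standard facts from pluripotential theory [GZ17]. The $u_j$ are locally uniformly bounded above, and $u_j(x_j)$ is bounded. So a subsequence converges in $L^1_{\rm loc}$ to some $u\in\mathcal P$. Hartogs' lemma gives $u(x)\ge\lim u_j(x_j)$, and hence $u(x)=0$.

By the theorem of Bedford and Taylor, $u$ equals the upper limit of the subsequence outside a pluripolar set. Such a set meets $\mathbb R^d$ in a null set, so $u\le-t$ almost everywhere in the interior of $K$.

Every $p\in K$ lies in a ball contained in $K$. By Fubini's theorem there is a real direction $\nu$ such that $u(p+s\nu)\le-t$ for almost all small $s>0$. By Wiener's criterion this set of parameters is not thin at $0\in\mathbb C$ [Ran95]. Hence $u(p)\le-t$. □

**Lemma 8** *Along an admissible sequence, if $x_j\to x$ and $\alpha_j\to\alpha\in(r_K(x),\infty]$, then $F_j(x_j)\to1$.*

**Proof.** Choose $t$ with $T_K(x)<t<\pi^2\alpha^2/4$. By (2), the function $u_j=\sigma_j^2\ln|G_j|$ belongs to $\mathcal P$. For large $j$, (2) also holds with $t/\sigma_j^2$ in place of $L_j$.

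Apply Lemma 4 to a fixed ball in $K$ around an interior point $p$. Here $m=O(\sigma_j^{-2})$, so the condition on $\varepsilon_j$ holds for large $j$. We obtain $\limsup u_j(p)\le-t$.

Suppose that $|F_j(x_j)-1|$ stays away from zero along a subsequence. Then $u_j(x_j)\to0$ along it, because $\sigma_j^2\ln n_j\to0$. Lemma 7 gives $T_K(x)\ge t$, a contradiction. □

For the converse we use Hörmander's theorem [Hör65]. It states that if $\varphi-\mu|z|^2$ is plurisubharmonic on $\mathbb C^d$ with $\mu>0$, and $f$ is a $\bar\partial$-closed $(0,1)$-form with $\int|f|^2e^{-\varphi}<\infty$, then $\bar\partial g=f$ has a solution with $\int|g|^2e^{-\varphi}\le\frac2\mu\int|f|^2e^{-\varphi}$.

**Lemma 9** *Along an admissible sequence, if $x_j\to x$ and $\alpha_j\to\alpha<r_K(x)$, then $F_j(x_j)\to0$.*

**Proof.** We approximate $\phi(x_j)$ by a function that is extremely small on $K$.

*The weight.* Let $t=\pi^2\alpha^2/4<t_1<T_K(x)$. Take $u\in\mathcal P$ with $u(x)=0$ and $u<-t_1$ on $K$. By upper semicontinuity, $u<-t_1$ on the complex $2\kappa$-neighborhood of $K$ for all small $\kappa>0$. Let $v$ be the upper semicontinuous regularization of
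$$\sup\big\{u(z-a-ib)+2b\cdot\operatorname{Im}z-|b|^2:\ a,b\in\mathbb R^d,\ |a+ib|\le\kappa\big\}.$$
Each function in this family belongs to $\mathcal P$ and equals $|\operatorname{Im}z|^2$ at $z=x+a+ib$. Hence $v\in\mathcal P$, and $v=|\operatorname{Im}z|^2$ on the complex ball $B$ of radius $\kappa$ around $x$. On the open complex $\kappa$-neighborhood $U$ of $K$ we have $v\le-t_1+2\kappa^2$.

Put $\psi=(1-\theta)v+\theta|\operatorname{Im}z|^2$. For small $\kappa,\theta>0$ there is $t'>t$ such that
$$\psi\le|\operatorname{Im}z|^2\ \text{ everywhere},\qquad\psi=|\operatorname{Im}z|^2\ \text{ on }B,\qquad\psi\le-t'\ \text{ on }U.$$
In particular $B$ and $U$ are disjoint. Moreover $2\psi-\theta|z|^2$ is plurisubharmonic, since $2|\operatorname{Im}z|^2-|z|^2$ is pluriharmonic.

*The approximation.* Call a quantity *negligible* if it is $O(e^{-\beta/\sigma_j^2})$ for some $\beta>0$. Let $\chi$ be a smooth cutoff function that is supported in $B$ and equals one near $x$. The function $k_j=\phi(x_j)$ satisfies
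$$|k_j(z)|^2e^{-2|\operatorname{Im}z|^2/\sigma_j^2}=e^{-|z-x_j|^2/\sigma_j^2}.$$
So $\int|k_j\bar\partial\chi|^2e^{-2\psi/\sigma_j^2}$ is negligible, and so is the norm (1) of $(1-\chi)k_j$. Hörmander's theorem gives $g_j$ with $\bar\partial g_j=k_j\bar\partial\chi$ such that $\int|g_j|^2e^{-2\psi/\sigma_j^2}$ is negligible.

Then $h_j=\chi k_j-g_j$ is entire, and $\|h_j-k_j\|$ is negligible because $\psi\le|\operatorname{Im}z|^2$. On $U$ we have $h_j=-g_j$ and $\psi\le-t'$. The mean value inequality on balls of radius $\kappa$ gives $|h_j|\le e^{-t'/\sigma_j^2}$ on $K$ for large $j$.

*The conclusion.* By Lemma 2,
$$|F_j(x_j)|=\Big|\langle k_j-h_j,F_j\rangle+\sum_i\frac{c_i}\rho h_j(y_i)\Big|\le\sqrt{n_j}\,\|k_j-h_j\|+n_je^{L_j-t'/\sigma_j^2}.$$
Both terms tend to zero, since $\sigma_j^2L_j\to t<t'$ and $\sigma_j^2\ln n_j\to0$. □

**Lemma 10** *The function $r_K$ is finite and continuous, and it vanishes on $K$. With $D=d_K(x)$ and $m=D+R$:*

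*(a) $r_K(x)\ge D$.*

*(b) $r_K(x)\le D/\sqrt{1-D^2/R^2}$ if $D<R$.*

*(c) $T_K(x)\le m^2\big(\ln(2m/R)-\frac12\big)+R^2/8$.*

*(d) $r_K(x)\le1.13\,D$ if $D\le10R$, and $r_K(x)\le\sqrt2\,D$ if $D\le100R$.*

**Proof.** For $x\in K$ the definition gives $T_K(x)=0$, so let $D>0$.

(a), (b) Use $\sigma_j^4$-samples of size polynomial in $1/\sigma_j$, and choose $\delta_j$ so that $\alpha_j=\alpha$ is constant. This sequence is admissible and eventually satisfies the hypotheses of Theorem 6. If $0<\alpha<D$, then $F_j(x)\to0$ by Theorem 3, so $\alpha\le r_K(x)$ by Lemma 8. If $\alpha>D/\sqrt{1-D^2/R^2}$, then $F_j(x)\to1$ by (4), so $\alpha\ge r_K(x)$ by Lemma 9.

(c) Let $p$ be the center of a ball of radius $R$ in $K$ with $x=p+m\nu$ and $|\nu|=1$. Let $u$ and $t$ be as in the definition of $T_K(x)$. Consider the subharmonic function
$$v(\zeta)=u\Big(p+\Big(\zeta+\frac{R^2}{4\zeta}\Big)\nu\Big)+\frac12\operatorname{Re}(\zeta^2),\qquad\zeta\ne0.$$
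For $|\zeta|\ge R/2$ we have $|\operatorname{Im}(\zeta+R^2/(4\zeta))|\le|\operatorname{Im}\zeta|$, and hence $v(\zeta)\le|\zeta|^2/2$. Equality holds at the point $\zeta_0\in(R/2,m)$ with $\zeta_0+R^2/(4\zeta_0)=m$. On the circle $|\zeta|=R/2$ we have $v\le-t+R^2/8$.

The maximum of $v$ on $|\zeta|=e^s$ is convex in $s$ and touches $e^{2s}/2$ from below at $s=\ln\zeta_0$. It therefore lies above the tangent at that point. Evaluating at $s=\ln(R/2)$ gives
$$t\le\zeta_0^2\big(\ln(2\zeta_0/R)-\tfrac12\big)+R^2/8 .$$
The right side increases with $\zeta_0$. This proves (c) and finiteness.

(d) If $D\le NR$, then $K$ is also $(D/N)$-fat. So (c) gives
$$\frac{r_K(x)^2}{D^2}\le\frac{4}{\pi^2N^2}\Big((N+1)^2\big(\ln(2N+2)-\tfrac12\big)+\tfrac18\Big).$$
This is less than $1.272$ for $N=10$ and less than $1.99$ for $N=100$.

Lemma 7 shows that $T_K$ is upper semicontinuous. If $T_K(x)>t\ge0$, then some $u\in\mathcal P$ with $u(x)=0$ is below $-t$ on a neighborhood of $K$. Its real translates show that $T_K\ge t$ near $x$. So $T_K$ is also lower semicontinuous. □

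The logarithm in (c) is needed, and its coefficient is sharp. Let $K$ be the ball of radius $R$ around the origin and let $x=(m,0,\dots,0)$. The function $u(z)=m^2\ln(|z_1|/m)+(m^2-\operatorname{Re}(z_1^2))/2$ belongs to $\mathcal P$ and shows that $T_K(x)\ge m^2(\ln(m/R)-\frac12)$.

**Theorem 11** *Let $K$ be $R$-fat, and fix an admissible sequence, $A<\infty$ and $0<\gamma<\frac12$. For all large $j$, simultaneously for all widths $\delta$ with $\alpha=\alpha(\delta)\le A$,*
$$|F_\delta-1|\le\gamma\ \text{ on }K_{\alpha-\gamma},\qquad|F_\delta|\le\gamma\ \text{ outside }K_{\alpha+\gamma}.$$
*In particular $K_{\alpha-\gamma}\subset S_\delta\subset K_{\alpha+\gamma}$.*

**Proof.** Otherwise one of the two inequalities fails along a subsequence, at widths $\delta_j$ and points $x_j$. The points are bounded, by Lemma 10(a) in the first case and by Theorem 3 in the second. Pass to a subsequence with $x_j\to x$ and $\alpha_j\to\alpha$. By continuity, $r_K(x)\le\alpha-\gamma$ in the first case and $r_K(x)\ge\alpha+\gamma$ in the second. This contradicts Lemma 8 or Lemma 9. □

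In the language of persistence [CCG+09], the filtration by the sets $\bigcup_{\alpha(\delta)\le a}S_\delta$, $a\in[0,A]$, is eventually $\gamma$-interleaved with the filtration by the sets $K_a$.

## 6 Surface reconstruction

Let $M\subset\mathbb R^d$ be a compact smooth surface, or any compact submanifold, that is sampled with noise of amplitude $R$. We assume that the samples fill $K=M^R$, which is $R$-fat.

### 6.1 Choosing the width

Suppose that the inclusion $K\subset K^r$ is a homotopy equivalence for all $r<\tau$. This holds if $M$ has reach $R+\tau$, and then $K$ is homotopy equivalent to $M$.

**Corollary 2** *Consider widths $\delta>\delta'$ with radii $\alpha<\alpha'$. Assume one of the following.*

*(i) Both widths satisfy the hypotheses of Theorem 6, and $\alpha^-\ge0$, $\alpha^+\le(\alpha')^-$ and $(\alpha')^+<\tau$.*

*(ii) The radii are fixed with $0<\alpha<100R$ and $\sqrt2\,\alpha<\alpha'<\tau$, and the sample and bandwidth are sufficiently far along an admissible sequence.*

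*Then $S_\delta\subset S_{\delta'}$, and the image of $H_*(S_\delta)\to H_*(S_{\delta'})$ is isomorphic to $H_*(K)$.*

**Proof.** In case (i) use Theorem 6. In case (ii) use Theorem 11 and Lemma 10. Both give inclusions
$$K\subset S_\delta\subset K^s\subset S_{\delta'}\subset K^{s'}$$
with $s\le s'<\tau$. The rest is the usual sandwich argument [CEH07]. The maps $H_*(K)\to H_*(K^s)\to H_*(K^{s'})$ are isomorphisms. So $H_*(S_\delta)\to H_*(K^s)$ is onto, and $H_*(K^s)\to H_*(S_{\delta'})$ is injective. □

For instance, the three inequalities in (i) hold for $\alpha=3\Delta$ and $\alpha'=15\Delta$ as soon as $42\Delta\le\min(R,\tau)$.

We can also say when a given feature is lost. For a class $h\in H_*(K)$, let $\tau_h$ be the infimum of the radii $r$ for which $h$ vanishes in $K^r$. Define $\tau_h^*$ in the same way from the sets $K_r$. By Lemma 10, $\tau_h^*\ge\tau_h$ always holds, $\tau_h^*\le1.13\,\tau_h$ if $\tau_h<10R$, and $\tau_h^*\le\sqrt2\,\tau_h$ if $\tau_h<100R$.

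**Corollary 3** *Along an admissible sequence, let $\delta_j=\exp(-t/\sigma_j^2)$ with $t>0$ fixed. For large $j$ we have $K\subset S_{\delta_j}$. The class $h$ is then nonzero in $S_{\delta_j}$ if $t<(\pi\tau_h^*/2)^2$, and it is zero in $S_{\delta_j}$ if $t>(\pi\tau_h^*/2)^2$.*

**Proof.** We have $\alpha_j\to\frac2\pi\sqrt t$. Apply Theorem 11 with a sufficiently small $\gamma$. □

### 6.2 The zero slab SVM

It is suggested in [EGM08] that one should not interpolate noisy samples. The failure is in fact complete.

**Corollary 4** *Along an admissible sequence for an $R$-fat set, the solutions for $\delta=0$ converge to $1$ locally uniformly on $\mathbb R^d$. So $S_0$ eventually contains every fixed ball, however small $R$ is.*

**Proof.** Apply Lemma 8 with $\alpha_j=\infty$, and use that $r_K$ is finite. □

The noise is essential here. Suppose that the samples lie exactly on the zero set of a fixed polynomial $q$, that $n$ is polynomial in $1/\sigma$, and that $q(x)\ne0$. The function $h=\phi(x)\cdot\big(1-(1-q/q(x))^N\big)$ vanishes on $Y$, so it is orthogonal to $F_\delta$. By (1), $\|h-\phi(x)\|=O(\sigma^N)$. Taking $N$ large shows that $F_\delta(x)\to0$ uniformly in $\delta\in[0,\infty]$.

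## 7 Conclusions

The slab width has a geometric meaning. Narrowing the slab inflates the shape like an offset of radius $\frac{2\sigma}\pi\sqrt{\ln(1+1/\delta)}$, and $r_K$ gives the exact correction at scales beyond the noise. Persistence along the path should therefore be measured in $\sqrt{\ln(1+1/\delta)}$ rather than in $\delta$.

Our topological statements concern inclusions and persistent homology. We have not shown that the boundary of a single shape $S_\delta$ is isotopic to the boundary of $K$, which would require control of the gradient in the transition layer. It also remains open what replaces $\alpha(\delta)$ for other radial kernels.

## References

[Bar61] V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform, part I. *Communications on Pure and Applied Mathematics*, 14:187–214, 1961.

[BDM19] D. Batenkov, L. Demanet, and H. N. Mhaskar. Stable soft extrapolation of entire functions. *Inverse Problems*, 35, 2019. arXiv:1806.09749.

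[Ber09] R. J. Berman. Bergman kernels and equilibrium measures for line bundles over projective manifolds. *American Journal of Mathematics*, 131:1485–1524, 2009.

[CCG+09] F. Chazal, D. Cohen-Steiner, M. Glisse, L. J. Guibas, and S. Y. Oudot. Proximity of persistence modules and their diagrams. In *SoCG*, 2009.

[CEH07] D. Cohen-Steiner, H. Edelsbrunner, and J. Harer. Stability of persistence diagrams. *Discrete & Computational Geometry*, 37:103–120, 2007.

[DRT14] E. De Vito, L. Rosasco, and A. Toigo. Learning sets with separating kernels. *Applied and Computational Harmonic Analysis*, 37:185–217, 2014.

[Ede95] H. Edelsbrunner. The union of balls and its dual shape. *Discrete & Computational Geometry*, 13:415–440, 1995.

[EGM08] M. Eigensatz, J. Giesen, and M. Manjunath. The solution path of the slab support vector machine. In *CCCG*, 2008.

[Fin25] S. Finski. Small eigenvalues of Toeplitz operators, Lebesgue envelopes and Mabuchi geometry. arXiv:2502.01554, 2025.

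[GJM12] B. Gärtner, M. Jaggi, and C. Maria. An exponential lower bound on the complexity of regularization paths. *Journal of Computational Geometry*, 3:168–195, 2012.

[GZ17] V. Guedj and A. Zeriahi. *Degenerate Complex Monge–Ampère Equations*. European Mathematical Society, 2017.

[Hör65] L. Hörmander. $L^2$ estimates and existence theorems for the $\bar\partial$ operator. *Acta Mathematica*, 113:89–152, 1965.

[Kol05] R. Kolluri. Provably good moving least squares. In *SODA*, 2005.

[Koo88] P. Koosis. *The Logarithmic Integral I*. Cambridge University Press, 1988.

[PWZ15] J. M. Phillips, B. Wang, and Y. Zheng. Geometric inference on kernel density estimates. In *SoCG*, 2015.

[Ran95] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[SGS04] B. Schölkopf, J. Giesen, and S. Spalinger. Kernel methods for implicit surface modeling. In *NIPS*, 2004.

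[SHS06] I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52:4635–4643, 2006.

[VV06] R. Vert and J.-P. Vert. Consistency and convergence rates of one-class SVMs and related algorithms. *Journal of Machine Learning Research*, 7:817–854, 2006.

[Vyb20] J. Vybíral. A variant of Schur's product theorem and its applications. *Advances in Mathematics*, 368, 2020. arXiv:1909.11726.
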